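\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{dfntn}[thrm]{Definition}

\begin{document}
\title{The exact bias exponent of tempered labeled island models\\ in a bounded i.i.d.\ space-time medium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The labeled island algorithm of Ichard and Verg\'e approximates a Feynman-Kac model in a random medium with $N_1$ copies of the medium, each carrying $N_2$ particles. We find its long time accuracy for the simple random walk on $\ZZ^d$ in an i.i.d.\ space-time medium, non-constant and bounded away from $0$ and $\infty$, when islands are selected with their potential raised to a power $\alpha\in[0,1)$. The bias of the free energy estimate is $N_2^{-\chi+o(1)}$ as soon as $N_1$ exceeds a fixed power of $N_2$. In the weak disorder phase $\chi=\min(1,p^*-1)$, where $p^*$ is the critical moment exponent of the partition function. In the strong disorder phase, which contains all such media in dimensions one and two, $\chi=\alpha$. In particular, the ordinary particle approximation of the quenched free energy ($\alpha=0$) is always consistent, but it has a polynomial rate if and only if the disorder is weak.
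\end{abstract}

\section*{Introduction}

A mobile crossing a turbulent atmosphere, or a population living in a fluctuating habitat, is subject to its own randomness and to that of the medium. Feynman-Kac models in random media \cite[Section 2.6]{DM} keep the two apart. Each realization of the medium defines a quenched measure, and the pair formed by the medium and this measure is again a Markov chain. Ichard and Verg\'e \cite{IV} approximate the pair with two levels of particles. Each of $N_1$ islands is labeled by a copy of the medium and carries $N_2$ particles, and selection acts both inside and between the islands. Their scheme extends the island models of \cite{VDDM}. A similar nested filter appears in \cite{JWD}.

Such algorithms are meant to run for a long time. A time uniform error bound of order $N_1^{-1/2}+N_2^{-1/2}$ is given in \cite{IV} under mixing conditions on both levels, of the kind introduced in \cite{DG}. For one-level algorithms, mixing also leads to a bias of order $n/N$ in the logarithm of the normalizing constant at time $n$ \cite{BDD}. Stability has since been proved under much weaker conditions \cite{W,DMO,DGe,Ly}, and nested filters for a static parameter are treated in \cite{CM}. As far as we know, none of these results covers a mobile which is free to wander in an unbounded, statistically homogeneous medium.

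We study the basic model of this kind: the simple random walk on $\ZZ^d$ with i.i.d.\ space-time potentials, non-constant and bounded away from $0$ and $\infty$. Its quenched normalizing constant $Z_n$ is the partition function of a directed polymer \cite{C}. To measure the effect of the second level of selection, we raise the potential of each island to a power $\alpha\in[0,1]$, as is done with likelihoods in semi-modular inference \cite{CN}. The value $\alpha=1$ gives the algorithm of \cite{IV}, and $\alpha=0$ gives the ordinary particle approximation in a typical medium. The algorithm estimates the free energy
\[
F(\alpha)=\lim_n \frac1{\alpha n}\log \E Z_n^\alpha\quad(\alpha>0),\qquad F(0)=\lim_n\frac1n\E\log Z_n .
\]
Only $F(1)$ is explicit in general. For $\alpha\in[0,1)$ we prove that the long time limit of the estimate falls short of $F(\alpha)$ by $N_2^{-\chi+o(1)}$, where
\begin{equation}\label{eq:chi}
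\chi=\begin{cases}\alpha&\text{in strong disorder,}\\ \min(1,p^*-1)&\text{in weak disorder.}\end{cases}
\end{equation}
Here $p^*$ is the supremum of the $p$ for which $Z_n/\E Z_n$ is bounded in $L^p$. The lower bound on the bias holds for every $N_1$. When $\alpha>0$, the upper bound requires $N_1$ to exceed a fixed power of $N_2$, which we do not optimize.

In dimensions one and two the disorder is always strong. There the quenched particle approximation converges more slowly than every power of the number of particles, however close the potentials are to a constant. We do not identify the exact sub-polynomial order, but we show that it is $O(\log\log N_2/\log N_2)$. In contrast, any positive amount of island selection gives a polynomial rate for the corresponding free energy.

The closest earlier results on slow convergence concern models without spatial geometry. These are the logarithmic velocity shift of Brunet and Derrida \cite{BD}, proved for branching-selection systems by B\'erard and Gou\'er\'e \cite{BG}, and the mean-field polymer of \cite{BD2}. On $\ZZ^d$, different lineages share the same medium, and the quenched free energy is in general unknown in strong disorder. We proceed by planting narrow favorable corridors in the medium. One of them is a decoy. Either the particles follow it and abandon a region which may turn out to be decisive, or they fail to follow it although it may itself be decisive. For the description of the two phases we rely on \cite{CV,La,Ju,JL1,JL2}.

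The model is set up in Section \ref{sec:model} and the algorithm in Section \ref{sec:algo}. Section \ref{sec:upper} contains the upper bounds on the bias. The matching lower bounds and the main result, Theorem \ref{thm:main}, are in Section \ref{sec:lower}. Section \ref{sec:example} treats an example and draws consequences for time uniform estimates.

\section{Feynman-Kac models in a space-time random medium}\label{sec:model}

\subsection{A mobile in an absorbing medium}

Let a mobile $(X_t)$ perform a simple random walk on $\ZZ^d$, $d\ge1$. Suppose that at site $x$ and time $t$ the local weather lets it continue with probability $\Theta_t(x)$. Given the weather, we ask for the probability that the mobile is still traveling at time $n$, and for the law of its position. Multiplying the medium by a constant changes nothing essential, so we do not require $\Theta_t(x)\le1$. \emph{Throughout the paper, the variables $\Theta_t(x)$, $t\ge0$, $x\in\ZZ^d$, are i.i.d.\ and non-constant, and $|\log\Theta_t(x)|\le K$ for a constant $K$.}

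\subsection{Notations}

For a measure $\mu$, a function $h$ and a kernel $Q$ on $\ZZ^d$, we use the usual notations $\mu(h)$, $\mu Q$ and $Qh$. We write $|x|$ for the sup norm of $x$, $x^{(1)}$ for its first coordinate, and $e_1$ for the first basis vector. The number $N=N_2$ of particles in an island is always assumed large, and $L=\log N$. Positive constants $c,C$ may change from line to line. They may depend on $d$, on the law of the medium and on fixed parameters. They never depend on $N$, $N_1$, the time or the initial configuration. Finally, for $0<\alpha<1$,
\[
\phi_\alpha(x)=x-1-\frac{x^\alpha-1}{\alpha},\qquad \phi_0(x)=x-1-\log x .
\]
These functions are strictly convex and nonnegative, and they vanish only at $1$.

\subsection{Quenched measures and free energies}

\begin{dfntn}
For $s\le t$, let $Q_{s,t}(x,y)$ be the sum of $\prod_{k=s}^{t-1}(\Theta_k(x_k)/2d)$ over the nearest-neighbor paths from $x_s=x$ to $x_t=y$. The quenched measures and normalizing constants are
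\[
\gamma_t=Q_{0,t}(0,\cdot),\qquad Z_t=\gamma_t(\one),\qquad \eta_t=\gamma_t/Z_t .
\]
\end{dfntn}

We only take logarithms of $Q_{s,t}(x,y)$ when such a path exists. The following facts are standard.

\begin{prpstn}\label{prop:std}
\begin{enumerate}
\item[(i)] If $V$ is $\log Z_t$ or $\log\gamma_t(y)$, then $\E e^{q(V-\E V)}\le e^{Cq^2t}$ for all real $q$. The limit $\lambda=\lim t^{-1}\E\log Z_t$ exists.
\item[(ii)] There is a continuous concave function $\ell$ on the closed unit $\ell^1$ ball, invariant under the lattice symmetries and with maximum $\ell(0)=\lambda$, such that uniformly in $y$
\[
t\ell(y/t)-o(t)\le\E\log\gamma_t(y)\le t\ell(y/t).
\]
\item[(iii)] For $0<\alpha\le1$ the limit $\Lambda(\alpha)=\lim t^{-1}\log\E Z_t^\alpha$ exists, and
\begin{equation}\label{eq:frac}
\E Z_t^\alpha\le e^{t\Lambda(\alpha)}\le\sum_y\E\gamma_t(y)^\alpha\le(2t+1)^de^{t\Lambda(\alpha)} .
\end{equation}
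\end{enumerate}
\end{prpstn}

Item (i) follows from Azuma's inequality, applied to the time layers, and from superadditivity. For (ii), see \cite{RS} and \cite[Chapter 9]{C}. Item (iii) is the fractional moment bound of \cite{CV}: the first term of \eqref{eq:frac} is supermultiplicative, the third is submultiplicative, and their ratio is polynomially bounded.

Put $F(\alpha)=\Lambda(\alpha)/\alpha$ and $F(0)=\lambda$. With $\Lambda(0)=0$, the function $\Lambda$ is convex. Hence $F$ is nondecreasing, and it is continuous at $0$ by (i).

\begin{dfntn}
The disorder is \emph{weak} if the martingale $Z_t/\E Z_t$ has an almost surely positive limit, and \emph{strong} otherwise. We set $p^*=\sup\{p\ge1:\sup_t\E(Z_t/\E Z_t)^p<\infty\}$.
\end{dfntn}

\begin{prpstn}\label{prop:phases}
\begin{enumerate}
\item[(i)] {\rm(\cite{CV,La}, \cite[Theorem 2.1]{JL1})} The disorder is strong if and only if $F(0)<F(1)$. This is always the case when $d\le2$.
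\item[(ii)] {\rm(\cite{Ju}, \cite[Theorem 2.1 and Corollary 2.8]{JL2})} In weak disorder, $1+2/d\le p^*<\infty$, and $\PP(\sup_{t,y}\gamma_t(y)/\E Z_t>u)\ge cu^{-p^*}$ for large $u$.
\end{enumerate}
\end{prpstn}

These references attach the weights to the times $1,\dots,t$, which changes partition functions by a bounded factor. Note that $F$ is constant on $[0,1]$ in weak disorder.

\section{Derivation of the tempered algorithm}\label{sec:algo}

\subsection{Particle model in a given medium}

A \emph{configuration} is the empirical measure of $N$ points of $\ZZ^d$. Given the medium and the past, the configuration $\eta^N_{t+1}$ consists of $N$ independent draws from $\eta_t^NQ_{t,t+1}/\eta_t^N(\Theta_t)$. In other words, each new particle selects a parent with probability proportional to $\Theta_t$ and makes one step. Set
\[
Z_t^N=\prod_{s<t}\eta_s^N(\Theta_s),\qquad\gamma_t^N=Z_t^N\eta_t^N .
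\]
We write $\PP_\nu$ when $\eta_0^N=\nu$. By default $\nu=\delta_0$. Let $\mathcal F_t$ be generated by the particles up to time $t$ and by $(\Theta_s)_{s<t}$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the whole medium. Three properties follow from the definition.
\begin{enumerate}
\item[(P1)] $\E[\gamma_t^N\mid\mathcal G_s]=\gamma_s^NQ_{s,t}$ for $s\le t$.
\item[(P2)] Up to time $t$ the algorithm reads only $(\Theta_s)_{s<t}$. In particular, $\mathcal F_t$ is independent of $(\Theta_s)_{s\ge t}$.
\item[(P3)] Every atom of $\gamma_t^N$ has mass at least $Z_t^N/N$.
\end{enumerate}

\subsection{Labeled islands with tempered selection}

Fix $\alpha\in[0,1]$, and start $N_1$ islands in the configurations $\nu_0^i=\delta_0$. One time step is as follows.
\begin{enumerate}
\item Draw independent labels $\Theta_t^i$, each distributed as the field $\Theta_0$. Compute the potentials $\overline G_t^{\,i}=\nu_t^i(\Theta^i_t)$.
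\item Each new island independently selects a parent $i$, with probability proportional to $(\overline G_t^{\,i})^\alpha$.
\item It then draws its $N$ particles from $\nu_t^i$, by one step of the particle model in the medium $\Theta_t^i$.
\end{enumerate}
For $\alpha=1$ this is Algorithm 2 of \cite{IV}. The estimate of $F(\alpha)$ is
\[
\widehat F_n(\alpha)=\frac{\log\Gamma_n}{\alpha n},\qquad \Gamma_n=\prod_{t<n}\frac1{N_1}\sum_{i=1}^{N_1}(\overline G_t^{\,i})^\alpha .
\]
For $\alpha=0$ we take the limit of this expression, which is the average of $\log\overline G_t^{\,i}$ over $i$ and $t<n$.

\begin{prpstn}\label{prop:limit}
The difference $F(\alpha)-\widehat F_n(\alpha)$ converges almost surely and in $L^1$ to a constant $\Delta(\alpha)=\Delta_{N_1,N}(\alpha)$, called the \emph{bias}. For every $N_1$,
\[
\Delta(0)=\lim_n\frac1n\E\log\frac{Z_n}{Z_n^N}\ge0,\qquad
\alpha\Delta(\alpha)\ge\Lambda(\alpha)-\liminf_n\frac1n\log\E(Z_n^N)^\alpha\ge0 .
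\]
\end{prpstn}

\begin{proof}
The $N_1$ configurations, each taken modulo translations, form a Markov chain. From any state, with a probability bounded below in terms of $N$ and $N_1$, every island is concentrated on one site at the next step. The estimate is an average of bounded terms, so the renewal theorem gives the convergence.

For $\alpha=0$, each island has the law of the particle model. For $\alpha>0$, the unbiasedness of the outer particle system gives $\E\Gamma_n=\E(Z_n^N)^\alpha$. The inequalities follow from Jensen's inequality and (P1).
\end{proof}

Multiplying the medium by a constant changes neither the particle dynamics nor the bias. We use this to normalize either $\lambda=0$ or $\Lambda(\alpha)=0$. The constant $K$ refers to the normalization in force.

\section{Time uniform bounds}\label{sec:upper}

\subsection{Estimates on the medium}

Normalize $\lambda=0$, and define
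\[
Y=\sup_{t,y}\gamma_t(y),\qquad \rho=\inf_{u>1}\frac{-\log\PP(Y>u)}{\log u}.
\]
Thus $\PP(Y>u)\le u^{-\rho}$ for all $u>1$. In weak disorder, Proposition \ref{prop:phases} gives $\rho\le p^*$. The restart argument in the next lemma is that of \cite[Proposition 6.1]{JL1}.

\begin{lmm}\label{lem:peak}
Let $\lambda=0$ and $p>\rho$. There are $c,C$ with the following property. If $R\ge2$, $k=\lceil C\log R\rceil$, and $\mu$ is a finite measure whose atoms have masses in $[1/R,1]$, then
\[
\PP\Big(\max_{s\le k,\,y}\mu Q_{0,s}(y)>1\Big)\ge ck^{-d}\min\Big(1,\sum_x\mu(x)^p\Big).
\]
\end{lmm}

\begin{proof}
Choose $u_0>1$ and $n_0$ such that $\PP(\max_{s\le n_0,y}\gamma_s(y)>u_0)\ge u_0^{-p}$. Restart from a point where this level is first exceeded. By induction,
\[
\PP\Big(\max_{s\le in_0,\,y}\gamma_s(y)>u_0^i\Big)\ge u_0^{-pi}\qquad(i\ge1).
\]
So for each atom $x$, the event $\{\max_{s\le k,y}Q_{0,s}(x,y)>1/\mu(x)\}$ has probability at least $c\mu(x)^p$. These events are independent when $x$ ranges over one residue class modulo $2k+1$. It remains to choose the class which contributes most to $\sum_x\mu(x)^p$.
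\end{proof}

The next proof adapts the count of space-time opportunities by which Junk and Lacoin obtain $p^*\ge1+2/d$ \cite{Ju,JL2}. Inequality \eqref{eq:frac} takes the place of diffusivity.

\begin{prpstn}\label{prop:strict}
In strong disorder, $F$ is strictly increasing on $[0,1]$.
\end{prpstn}

\begin{proof}
Normalize $\lambda=0$. If $\rho>1$, then $\E Y<\infty$ and $\E Z_t\le(2t+1)^d\,\E Y$, which contradicts $F(1)>0$. So $\rho\le1$. We claim that $\rho=0$.

Suppose that $0<\rho\le1$, and put
\[
a=\frac{2(d+1)}\rho,\qquad q=\rho-\frac1{4a}\in(\rho/2,\rho),\qquad b=\frac{d+1}{\rho-q}.
\]
Let $n$ be large and $t<n$. Since $q<1$ and $\Lambda(q)\ge0$, \eqref{eq:frac} gives $\sum_y\E\gamma_t(y)^q\ge1$. The values $\gamma_t(y)<n^{-a}$ contribute at most $(2n+1)^dn^{-aq}\le C/n$ to this sum. The event $\{Y>n^b\}$ contributes at most
\[
(2n+1)^d\,\E[Y^q;Y>n^b]\le Cn^{d-b(\rho-q)}=C/n .
\]
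Let $E_t=\{\max_{s\le t,y}\gamma_s(y)\le n^b\}$. It follows that for every $p>\rho$,
\begin{equation}\label{eq:trunc}
\E\Big[\sum_y\gamma_t(y)^p\,\one_{\{\gamma_t(y)\ge n^{-a}\}};E_t\Big]\ge\tfrac12n^{-a(p-q)} .
\end{equation}

Let $U=n^{a+b}$, and let $\tau$ be the first time $s$ with $\max_y\gamma_s(y)>U$. On $E_t$ we have $\tau>t$. Moreover, the measure $\mu=U^{-1}\gamma_t\one_{\{\gamma_t\ge n^{-a}\}}$ then has atoms in $[n^{-2a-b},n^{-a}]$, and $\sum_y\mu(y)^p\le1$. Apply Lemma \ref{lem:peak} to $\mu$ and the medium from time $t$ on. With $k=O(\log n)$, \eqref{eq:trunc} gives
\[
\PP(t<\tau\le t+k)\ge ck^{-d}U^{-p}n^{-a(p-q)} .
\]
The sum of the left side over $t<n$ is at most $k\,\PP(Y>U)\le kU^{-\rho}$. Therefore
\[
n^{1-a(p-q)-(a+b)(p-\rho)}\le C(\log n)^{d+1}.
\]
The exponent on the left tends to $3/4$ as $p\downarrow\rho$. Fixing $p$ close to $\rho$ and letting $n\to\infty$ gives a contradiction. So $\rho=0$.

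Now let $0<\alpha\le1$, and apply the lemma with $p=\alpha/2$ and $\mu=\delta_0/R$. For some $s\le k$ we get $\PP(Z_s>R)\ge ck^{-d-1}R^{-\alpha/2}$. Hence $\E Z_s^\alpha>1$ when $R$ is large, and $F(\alpha)>0$ by \eqref{eq:frac}. Finally, suppose that $F(\alpha')=F(\alpha)$ for some $0<\alpha'<\alpha$. Then the convex function $\Lambda$ is linear on $[0,\alpha]$, so $F(\alpha)=F(0+)=0$, which we have just excluded.
\end{proof}

We also need an approximate eigenfunction for the evolution of the $\alpha$-th moment.

\begin{lmm}\label{lem:H}
Let $0<\alpha<1$. For each $N$ there is a functional $H$ on finitely supported measures, homogeneous of degree $\alpha$, with the following properties.
\begin{enumerate}
\item[(i)] $\mu(\one)^\alpha\le H(\mu)\le\sum_x\mu(x)^\alpha$, and $H^{1/\alpha}$ is concave.
\item[(ii)] $|e^{-\Lambda(\alpha)}\E H(\mu Q_{0,1})-H(\mu)|\le N^{-2}H(\mu)$.
\item[(iii)] If $\hat\mu$ is the empirical measure of $N$ independent draws from a probability $\mu$, then $\E H(\hat\mu)\ge H(\mu)-N^{-\alpha}\#\supp\mu$.
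\end{enumerate}
\end{lmm}

\begin{proof}
Normalize $\Lambda(\alpha)=0$ and let $\eps=N^{-2}/3$. Choose $n$ such that $e^{-\eps n}\le\eps\,\E Z_n^\alpha$. Put $w_j=e^{-\eps|j-n|}$ and
\[
H(\mu)=\frac{\sum_{j\ge0}w_j\,\E(\mu Q_{0,j}\one)^\alpha}{\sum_{j\ge0}w_j\,\E Z_j^\alpha}.
\]
Thus $H(\mu)=\mathbf E\,\mu(h)^\alpha$ for an auxiliary positive random field $h$ with $\mathbf Eh(x)^\alpha=1$ for all $x$. Item (i) follows from the concavity and subadditivity of $x^\alpha$, and from the reverse Minkowski inequality.

Passing from $H(\mu)$ to $\E H(\mu Q_{0,1})$ replaces $w_j$ by $w_{j-1}$ in the numerator and deletes the term $j=0$. We have $|w_{j-1}-w_j|\le2\eps w_j$, and the deleted term contributes at most $\eps\mu(\one)^\alpha$. This proves (ii).

For (iii), fix $h$. Let $h^*$ be its maximum on $\supp\mu$, and let $X=\hat\mu(h)/\mu(h)$. Then $\E X=1$ and $\operatorname{Var}X\le h^*/(N\mu(h))$. Since $x^\alpha\ge1+\alpha(x-1)-(x-1)^2$ for $x\ge0$,
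\[
\mu(h)^\alpha\,\E[1-X^\alpha]\le\mu(h)^\alpha\min\Big(1,\frac{h^*}{N\mu(h)}\Big)\le(h^*/N)^\alpha .
\]
Finally, $\mathbf E(h^*)^\alpha\le\#\supp\mu$.
\end{proof}

\subsection{Bounds for one island}

\begin{lmm}\label{lem:barrier}
Let $b\ge K$ and $T\ge1$. Let $\tau$ be the minimum of $T$ and the first time $t$ with $|\log Z_t^N|\ge b$, and let $\mathcal D=\{\log Z_\tau^N\le-b\}$. If $\PP_\nu(\mathcal D)\le1/4$ for every configuration $\nu$, then $\E_\nu\log Z_n^N\ge-2bn/T-5b$ for all $\nu$ and $n$.
\end{lmm}

\begin{proof}
Let $p_-=\PP_\nu(\mathcal D)$ and $p_0=\PP_\nu(|\log Z^N_\tau|<b)\le\E_\nu\tau/T$. Then
\[
\E_\nu\log Z_\tau^N\ge b(1-p_--p_0)-2bp_--bp_0\ge-2b\,\E_\nu\tau/T .
\]
Restart the construction at $\tau$, and sum over the cycles which begin before time $n$. Their total length is at most $n+T$. The sum of their increments differs from $\log Z_n^N$ by at most $3b$.
\end{proof}

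\begin{thrm}\label{thm:one}
The following bounds hold for all configurations $\nu$ and all $n$.
\begin{enumerate}
\item[(a)] In both phases, $\E_\nu\log Z_n^N\ge n\lambda-C(n\log L/L+L)$.
\item[(b)] In weak disorder, for $1<p<\min(2,p^*)$, $\E_\nu\log Z_n^N\ge n\lambda-C(nN^{1-p}+1)$.
\item[(c)] In strong disorder, for $0<\alpha<1$, $\log\E_\nu(Z_n^N)^\alpha\ge n\Lambda(\alpha)-C(nL^dN^{-\alpha}+L)$.
\end{enumerate}
\end{thrm}

\begin{proof}
(a) Normalize $\lambda=0$. Take $b=L/5$, and let $T$ be the largest even integer below $c_0L^2/\log L$. Proposition \ref{prop:std}(i) and \eqref{eq:frac}, with exponent $\sqrt{\log t/t}$, give $\max_y\E\log\gamma_t(y)\ge-C\sqrt{t\log t}$. Going to the best $y$ and back, we obtain $\E\log\gamma_T(0)\ge-C\sqrt{T\log T}$.

Call a site $z$ \emph{good} if $Q_{0,T}(z,z)\ge N^{-1/20}$ and $Q_{t,T}(x,z)\le N^{1/20}$ for all $t\le T$ and all $x$. For small $c_0$, Proposition \ref{prop:std}(i)--(ii) and a union bound show that each site is good with probability $1-o(1)$. Let $\xi_t^i$ be the particles at time $t$, and $z_t^i$ the positions of their ancestors at time $0$. The process
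\[
M_t=\frac{Z_t^N}N\sum_{i=1}^N\one_{\{z_t^i\text{ good}\}}\,Q_{t,T}(\xi_t^i,z_t^i)
\]
is a $(\mathcal G_t)$-martingale. By Markov's inequality, $M_0\ge N^{-1/20}/2$ with probability $1-o(1)$. On $\mathcal D$ we have $M_\tau\le N^{-3/20}$.

Keep the increment $M_t-M_{t-1}$ only when $Z_t^N\le N^{1/5}$, which is a $\mathcal G_{t-1}$-measurable condition. The resulting martingale agrees with $M$ up to $\tau$ on $\mathcal D$. Its increments have conditional variance at most $N^{2/5}N^{1/10}/N=N^{-1/2}$. Doob's inequality gives
\[
\PP_\nu(\mathcal D)\le o(1)+CTN^{1/10-1/2}=o(1),
\]
and Lemma \ref{lem:barrier} applies.

(b) Normalize $\lambda=0$, so that $\E\Theta_0(0)=1$. Let $h_t=Q_{t,T}\one$ and $M_t=\gamma^N_t(h_t)$, with $b$ and $T$ to be chosen. Choose $\eps>0$ such that $\PP(Z_t<2\eps)\le1/40$ for all $t$. Markov's inequality, applied to $\nu\{h_0<2\eps\}$, gives $\PP_\nu(M_0<\eps)\le1/20$. By (P2),
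\[
\E_\nu[M_\tau;\mathcal D]=\E_\nu[Z_\tau^N;\mathcal D]\le e^{-b},\qquad \E_\nu h_t(\xi_t^i)^p=\E Z_{T-t}^p\le C .
\]
For martingale differences and $1\le p\le2$, the inequality of von Bahr and Esseen \cite{vBE} reads $\E|\sum X_i|^p\le2\sum\E|X_i|^p$. We apply it first in time, and then to the $N$ conditionally independent particles. Since $Z_t^N\le e^{2b}$ for $t\le\tau$, we get $\E_\nu|M_\tau-M_0|^p\le Ce^{4b}TN^{1-p}$. Hence
\[
\PP_\nu(\mathcal D)\le\frac1{20}+\frac{2e^{-b}}\eps+C\eps^{-p}e^{4b}TN^{1-p}.
\]
Take $b$ a large constant and $T=\lfloor cN^{p-1}\rfloor$ with $c$ small, and apply Lemma \ref{lem:barrier}.

(c) Normalize $\Lambda(\alpha)=0$. We first show that islands with a large weight are concentrated. Let $\mathcal W$ be the event that the configuration at time $k$ has diameter larger than $2k$, and let $q\in\{\alpha,1\}$. By (P3),
\[
(Z_k^N)^q\,\one_{\mathcal W}\le N\sum_{|x-y|>2k}\gamma_k^N(x)^{q/2}\gamma_k^N(y)^{q/2}.
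\]
Each summand is concave in $\gamma_k^N$. By (P1), its expectation can only increase when $\gamma_k^N$ is replaced by $\nu Q_{0,k}$, and the two factors are then independent. By subadditivity and \eqref{eq:frac},
\[
\E_\nu[(Z_k^N)^q;\mathcal W]\le N^3(2k+1)^{2d}e^{2k\Lambda(q/2)} .
\]
Proposition \ref{prop:strict} gives $2\Lambda(q/2)<\Lambda(q)$. So we can fix $k=\lceil CL\rceil$ such that
\begin{equation}\label{eq:loc}
\E_\nu[(Z_k^N)^q;\mathcal W]\le N^{-2}e^{k\Lambda(q)}\qquad\text{for all $\nu$ and }q\in\{\alpha,1\}.
\end{equation}

Suppose first that $\nu$ has diameter at most $2k$. Let $b_t=\E_\nu H(\gamma_t^N)$, and let $s_t\le N$ be the number of occupied sites. By Lemma \ref{lem:H},
\[
b_{t+1}\ge(1-N^{-2})b_t-CN^{-\alpha}\,\E_\nu[(Z_t^N)^\alpha s_t].
\]
For $t<k$, the last expectation is at most $(4k+1)^db_t$. For $t\ge k$, it is at most $(2k+1)^db_t+N^{-1}b_{t-k}$, by \eqref{eq:loc} and the Markov property at time $t-k$. By induction, $b_{t+1}\ge(1-CL^dN^{-\alpha})b_t$ for all $t$, because this inequality at earlier times implies $b_{t-k}\le2b_t$. Since $b_0\ge1$ and $b_t\le N\,\E_\nu(Z_t^N)^\alpha$, the claim holds for such $\nu$.

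For general $\nu$, we have $\E_\nu Z_k^N=e^{k\Lambda(1)}$ and $|\log Z_k^N|\le Kk$. So \eqref{eq:loc} with $q=1$ gives $\PP_\nu(\mathcal W^c)\ge N^{-C}$. For $n\ge k$, restarting at time $k$ on $\mathcal W^c$ costs a factor $N^{-C}$. For $n<k$ the claim is trivial.
\end{proof}

\subsection{Bounds for the two-level algorithm}

\begin{thrm}\label{thm:upper}
In weak disorder, let $\eps_N=N^{1-p}$ with $1<p<\min(2,p^*)$. In strong disorder, let $\eps_N=L^dN^{-\alpha}$. For $0<\alpha<1$ there is a constant $C_1$, independent of $p$, such that
\[
\Delta(\alpha)\le CL\eps_N+N^{C_1}/N_1 .
\]
Moreover, $\Delta(0)\le C\log L/L$ in both phases, and $\Delta(0)\le CN^{1-p}$ in weak disorder.
\end{thrm}

\begin{proof}
The bounds for $\alpha=0$ follow from Theorem \ref{thm:one}(a) and (b). Let $\alpha>0$, normalize $\Lambda(\alpha)=0$, and put $n=\lceil1/\eps_N\rceil$ and $u_t(\nu)=\E_\nu(Z^N_{n-t})^\alpha$. By (P1), subadditivity and \eqref{eq:frac}, $u_t\le N$. By Theorem \ref{thm:one} and Jensen's inequality, $u_t\ge N^{-C_0}$, where we may take $C_0=1$ in weak disorder.

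From any initial state, $M_t=\Gamma_tN_1^{-1}\sum_iu_t(\nu_t^i)$, $t\le n$, is a martingale with $M_n=\Gamma_n$. Its increment comes from two successive averages of $N_1$ conditionally independent terms, one for the labels and one for the new islands. So the ratio $R=M_{t+1}/M_t$ has conditional mean $1$ and conditional variance at most $CN^{2C_0+2}/N_1$. It also satisfies $R\ge cN^{-C_0-1}$. Since $\log R\ge R-1-(R-1)^2/R$, we obtain
\[
\E\log\Gamma_n\ge-C_0L-CnN^{3C_0+3}/N_1 .
\]
Summing over consecutive blocks of length $n$ gives the result.
\end{proof}

\section{Asymptotic analysis of the bias}\label{sec:lower}

In this section we normalize $\lambda=0$, so that $\ell\le\ell(0)=0$.

\subsection{Corridors and a decoy}

Fix an even integer $r$ and a level $u>1$ such that the event $E=\{Q_{0,r}(0,0)\ge u\}$ has positive probability. This event is increasing. It depends only on the \emph{cell} formed by the points $(t,x)$, $0\le t<r$, which lie on a path from $(0,0)$ to $(r,0)$.

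For multiples $s<t$ of $r$, the \emph{corridor} at $x$ during $[s,t)$ is the union of the translates of the cell by $(s,x),(s+r,x),\dots,(t-r,x)$. Its endpoints are $(s,x)$ and $(t,x)$. To \emph{plant} it is to condition each of its cells on the corresponding translate of $E$. We write $\widetilde Q$ for kernels in a planted medium. With the whole time axis planted, define the gain and the cost per unit time by
\[
\delta=\lim_k\frac1{kr}\E\log\widetilde Q_{0,kr}(0,0)\ge\frac{\log u}r>0,\qquad\kappa=-\frac1r\log\PP(E).
\]
The limit exists by superadditivity.

\begin{lmm}\label{lem:cell}
If $0<q\le1$ and $0<\eps<\Lambda(q)$, one can choose $(r,u)$ so that $q\delta-\kappa\ge\Lambda(q)-\eps$.
\end{lmm}

\begin{proof}
By symmetry and \eqref{eq:frac},
\[
\E\gamma_r(0)^q\ge\max_y\big(\E\gamma_{r/2}(y)^q\big)^2\ge(r+1)^{-2d}e^{r\Lambda(q)} .
\]
Since $|\log\gamma_r(0)|\le Cr$, one of $O(r)$ levels $u=e^i$ satisfies $u^q\,\PP(\gamma_r(0)\ge u)\ge e^{r(\Lambda(q)-\eps)}$, provided $r$ is large. This level is larger than $1$.
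\end{proof}

Let $\sigma>0$ be the minimum of $(\delta-\ell(we_1))/w$ over $w\in(0,1]$, and let $v$ be the \emph{smallest} minimizer. Then $\sigma v\ge\delta$, and the continuous function
\[
\psi(w)=\delta-\ell(we_1)-\sigma w
\]
is nonnegative on $[-1,1]$ and positive on $[-1,v)$.

Fix $\eps\in(0,1/10]$ and $D\ge6$. Choose multiples $S,t_1,t'$ of $r$ with
\[
\sigma vS=(1+4\eps)L+O(1),\qquad\delta t_1=DL+O(1),\qquad t'=t_1+\eps S+O(1).
\]
Put $t_2=t_1+S$ and $T=t_2+t_1$, so that
\begin{equation}\label{eq:T}
DL\le\delta T\le(2D+2)L .
\end{equation}
Let $x_0=0$ and $x_1=2\lfloor vS/2\rfloor e_1$. We use the following corridors.
\begin{center}
\begin{tabular}{lll}
corridor&site&times\\\hline
$A$&$0$&$[0,t_1)$\\
$A'$ (the decoy)&$0$&$[t',t_2)$\\
$B_j$, $j=0,1$&$x_j$&$[t_2,T)$
\end{tabular}
\end{center}
They all lie in $[0,T)\times[-T,T]^d$. Let $\PP_\nu^j$ be the joint law of the medium and the particles when $A$, $A'$ and $B_j$ are planted. Then
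\begin{equation}\label{eq:cost}
\PP_\nu\ge e^{-\kappa T}\,\PP_\nu^j\qquad(j=0,1).
\end{equation}
The two planted media agree before time $t_2$. The next proposition shows that the particles cannot be ready for both.

\begin{prpstn}\label{prop:decoy}
There is $c>0$ with the following property. Let $\nu$ be a configuration with $\nu(0)>0$, and let $h\ge0$ be a function with $h(x_0),h(x_1)\ge N^{-2}$. Define
\[
\mathcal L=\big\{\gamma_T^N(h)\le N^{-c}\,\nu Q_{0,T}h\big\}\cap\big\{\nu Q_{0,T}(\{x_0,x_1\})\ge\nu(0)e^{\delta T}N^{-1-5\eps}\big\}.
\]
Then, uniformly in $\nu$ and $h$,
\[
\PP^0_\nu(\mathcal L)+\PP^1_\nu(\mathcal L)\ge\PP\Big(\max_{x\in\supp\nu}Q_{0,T}h(x)\le N\Big)-o(1).
\]
\end{prpstn}

\begin{proof}
We write $X\lesssim X'$ for $X\le N^{o(1)}X'$. This notation absorbs sums over $L^{O(1)}$ space-time points.

\emph{Step 1: coupling.} By Harris' inequality, conditioning a cell on $E$ makes it stochastically larger. We can therefore construct both planted media by raising the values of one unplanted medium inside the corridors, using the same values on $A\cup A'$. In this proof, $Q$ refers to the unplanted medium.

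By Proposition \ref{prop:std} and a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:shape}
\log Q_{s,t}(x,y)=(t-s)\,\ell\Big(\frac{y-x}{t-s}\Big)+o(L)\qquad(0\le s<t\le T,\ |x|\le4T).
\end{equation}
Concavity and symmetry give $\ell(z)\le\ell(z^{(1)}e_1)$. With $w=(y^{(1)}-x^{(1)})/(t-s)$, we deduce
\begin{equation}\label{eq:travel}
Q_{s,t}(x,y)\lesssim1,\qquad e^{-\delta(t-s)}Q_{s,t}(x,y)\lesssim e^{-\sigma(y^{(1)}-x^{(1)})-(t-s)\psi(w)} .
\end{equation}

In a planted medium, blocks of $r$ time layers are still independent, so Azuma's inequality applies. Each point of a cell is joined to both ends of that cell at bounded cost. Hence, with probability $1-o(1)$, any two points of the same planted corridor satisfy
\begin{equation}\label{eq:corr}
\widetilde Q_{s,t}(x,y)\lesssim e^{\delta(t-s)},
\end{equation}
and the reverse bound holds when one of the two is an endpoint. From now on we work on the event where these estimates hold and $\max_{\supp\nu}Q_{0,T}h\le N$.

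\emph{Step 2: the exact measure at time $t_2$.} Put $f=\nu\widetilde Q_{0,t_2}$ and $a=e^{\delta S}\,\nu\widetilde Q_{0,t_1}(0)$. Then $a\gtrsim\nu(0)e^{\delta t_2}\gtrsim N^{D-1}e^{\delta S}$. From $(t_1,0)$, a path can travel to $x_1$, or wait and use the decoy. Since $\psi(v)=0$ and $\delta\le\sigma v$, this gives
\begin{equation}\label{eq:flow}
f(x_1)\gtrsim ae^{-\sigma vS},\qquad f(x_0)\gtrsim ae^{-\eps\delta S}\ge ae^{-\eps\sigma vS}.
\end{equation}
Continuing along $B_j$ shows that the second condition in $\mathcal L$ holds in both media.

We turn to upper bounds. A point $(s,y)\in A$ can be joined to $(t_1,0)$, so
\begin{equation}\label{eq:onA}
\nu\widetilde Q_{0,s}(y)\lesssim ae^{-\delta(t_2-s)}\qquad((s,y)\in A).
\end{equation}
By \eqref{eq:travel} and \eqref{eq:onA}, the paths which enter $A'$ for the first time at a given point have total weight $\lesssim1+ae^{-\delta S}\lesssim ae^{-\delta S}$. So \eqref{eq:corr} gives
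\begin{equation}\label{eq:onD}
\nu\widetilde Q_{0,s}(y)\lesssim ae^{-\eps\delta S}e^{-\delta(t_2-s)}\qquad((s,y)\in A').
\end{equation}
Let $|x|\le2T$. Split the paths ending at $(t_2,x)$ according to their last visit to $A\cup A'$, if there is one. By \eqref{eq:travel}, \eqref{eq:onA} and \eqref{eq:onD},
\[
f(x)\lesssim1+ae^{-\sigma x^{(1)}}.
\]
Let $U=\{x:|x|\le2T,\ x^{(1)}>(1-\eps)vS\}$. As $(1-2\eps)(1+4\eps)\ge1+\eps$, \eqref{eq:flow} yields
\begin{equation}\label{eq:U}
f(U)\lesssim ae^{-(1-\eps)\sigma vS}\lesssim N^{-1-\eps}f(x_0).
\end{equation}

Outside $U$ the bound on $f$ improves. Paths whose last visit is to $A'$ carry the extra factor $e^{-\eps\delta S}$. Paths whose last visit is to $A$ then travel for a time at least $S$, with $w\le(1-\eps/2)v$, and $\psi$ is bounded below by a positive constant on this range. The term $1$ is absorbed because $a\gtrsim N^5$. Thus, for some $c_1\in(0,\eps]$,
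\begin{equation}\label{eq:notU}
f(x)\lesssim N^{-c_1}ae^{-\sigma x^{(1)}}\qquad(|x|\le2T,\ x\notin U).
\end{equation}

\emph{Step 3: the future weights.} Let $h^j=\widetilde Q_{t_2,T}h$ in medium $j$, and let $b_j=h^j(x_j)\gtrsim N^{D-2}$. We have $h^j\le h^\circ+k^j$, where $h^\circ=Q_{t_2,T}h$ and $k^j$ is the contribution of the paths which meet $B_j$. The function $k^j$ vanishes for $|x|>2T$.

A point $(t,y)\in B_j$ can be reached from $(t_2,x_j)$, so $\widetilde Q_{t,T}h(y)\lesssim b_je^{-\delta(t-t_2)}$. Splitting at the first visit to $B_j$ and using \eqref{eq:travel}, we get
\[
k^0(x)\lesssim b_0,\qquad k^1(x)\lesssim b_1e^{-\sigma(vS-x^{(1)})}.
\]
Together with \eqref{eq:notU} and \eqref{eq:flow}, this gives
\begin{equation}\label{eq:k1}
f(\one_{U^c}k^1)\lesssim N^{-c_1}f(x_1)b_1 .
\end{equation}

It remains to bound $f(h^\circ)$. The paths which avoid $A\cup A'$ contribute at most $\nu Q_{0,T}h\le N$. For $(s,y)\in A\cup A'$ we have $\nu\widetilde Q_{0,s}(y)\lesssim a$, and by \eqref{eq:shape}
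\[
Q_{s,T}h(y)\le Q_{0,T}h(0)/Q_{0,s}(0,y)\lesssim N .
\]
Splitting at the last visit to $A\cup A'$ and using $D\ge6$, we get
\begin{equation}\label{eq:rem}
f(h^\circ)\lesssim aN\lesssim N^{-1}f(x_j)b_j\qquad(j=0,1).
\end{equation}

\emph{Step 4: the particles.} By (P2), we can use the same particles in both media up to time $t_2$. Put $\hat f=\gamma^N_{t_2}$. Its conditional mean given the coupled media is $f$. By Markov's inequality, outside an event of probability $O(1/L)$, the bounds \eqref{eq:U}, \eqref{eq:k1} and \eqref{eq:rem} also hold with $\hat f$ on the left. There are now two cases.

If $\hat f(U)=0$, then
\[
\hat f(h^1)\le\hat f(h^\circ)+\hat f(\one_{U^c}k^1)\lesssim N^{-c_1}f(x_1)b_1\le N^{-c_1}f(h^1).
\]
If $\hat f(U)>0$, then (P3) gives $\hat f(\one)\le N\hat f(U)\lesssim N^{-\eps}f(x_0)$. Hence
\[
\hat f(h^0)\le\hat f(h^\circ)+\hat f(\one)\max k^0\lesssim N^{-\eps}f(x_0)b_0\le N^{-\eps}f(h^0).
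\]
In medium $j$ we have $f(h^j)=\nu\widetilde Q_{0,T}h$, and $\hat f(h^j)$ is the conditional mean of $\gamma_T^N(h)$ at time $t_2$. A last application of Markov's inequality shows that, outside an event of probability $o(1)$, $\mathcal L$ holds with $c=c_1/2$ in at least one of the two media.
\end{proof}

This proof uses the algorithm only through (P1)--(P3). So the proposition also holds for residual, stratified and systematic resampling.

\subsection{Lower bounds}

\begin{thrm}\label{thm:strong}
In strong disorder, for every $\alpha\in[0,1)$, we have $\Delta(\alpha)\ge N^{-\alpha-o(1)}$, uniformly in $N_1$.
\end{thrm}

\begin{proof}
\emph{The case $\alpha=0$.} Fix $q\in(0,1)$. By Proposition \ref{prop:strict} and Lemma \ref{lem:cell}, there is a cell with $\kappa\le q\delta$. Build the corridors with $\eps=1/10$ and $D=6$. Then $e^{-\kappa T}\ge N^{-14q}$ by \eqref{eq:T}.

We plant them at the particle which the distant future favors. Let $T'=T+S$. For a configuration $\nu$ and an integer $m\ge0$, put $g_m=Q_{T',(m+1)T'}\one$, and let $z$ maximize $g_m$ on $\supp\nu$. The site $z$ is independent of the medium before time $T'$. Define
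\[
h=\frac{Q_{T,T'}\,g_m}{g_m(z)},\qquad V_m=\log\max_{\supp\nu}Q_{0,T}h .
\]
Since $S|\ell(ve_1)|\le\sigma vS\le1.4L+O(1)$, with probability $1-o(1)$ we have
\[
h(z+x_j)\ge Q_{T,T'}(z+x_j,z)\ge N^{-2}\qquad(j=0,1).
\]
Condition on the medium from time $T$ on, and apply Proposition \ref{prop:decoy} translated by $z$. With \eqref{eq:cost}, this gives, uniformly in $\nu$ and $m$,
\begin{equation}\label{eq:pi}
\pi_m(\nu):=\PP_\nu\big(\gamma_T^N(h)\le\tfrac12\nu Q_{0,T}h\big)\ge\tfrac12N^{-14q}\big(\PP(V_m\le L)-o(1)\big).
\end{equation}

Next we show that $V_m\le L$ is likely for most $m$. Let $\Psi_m=\E\log\max_{\supp\nu}Q_{0,mT'}\one$. By stationarity in time, $\E V_m=\Psi_{m+1}-\Psi_m$. We have $\Psi_0=0$, and $\Psi_m\le N\,\E|\log Z_{mT'}|=o(m)$ for fixed $N$. Also $V_m\ge\log Q_{0,T'}(z,z)$, so $\E V_m^-\le\E|\log\gamma_{T'}(0)|=o(L)$. Therefore, for large $N$ and then large $m_0$,
\[
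\sum_{m<m_0}\E V_m^+\le m_0L/4
\]
uniformly in $\nu$. Markov's inequality and \eqref{eq:pi} give $\sum_{m<m_0}\pi_m(\nu)\ge m_0N^{-14q}/4$.

Finally, let $n=iT'$ and $M_t=\gamma_t^N(Q_{t,n}\one)$. This is a positive $(\mathcal G_t)$-martingale from $M_0=Z_n$ to $M_n=Z_n^N$. So $\E\log(M_s/M_t)=\E\phi_0(M_t/M_s)\ge0$ for $s\le t$. Keeping only the intervals $[kT',kT'+T]$, we get
\[
\E\log\frac{Z_{iT'}}{Z^N_{iT'}}\ge\phi_0(1/2)\sum_{k<i}\E\,\pi_{i-k-1}(\eta^N_{kT'}).
\]
Sum over $i\le2m_0$. On the right, every term $\E\pi_m(\eta^N_{kT'})$ with $k,m<m_0$ appears, so the total is at least $cm_0^2N^{-14q}$. On the left, the total is $2m_0^2T'\Delta(0)+o(m_0^2)$. Thus $\Delta(0)\ge cN^{-14q}/L$, and $q$ is arbitrary.

\emph{The case $0<\alpha<1$.} Let $\zeta=F(\alpha)-F(\alpha/2)$, which is positive by Proposition \ref{prop:strict}. Fix $D\ge6$ such that $D\zeta/(2K)\ge5+5/\alpha$. Let $\eps\le\min(1/10,\alpha\zeta/2)$ be small, and choose a cell with $\alpha\delta-\kappa\ge\Lambda(\alpha)-\eps$. Then
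\[
F(\alpha/2)+\zeta/2\le\delta\le K .
\]
By \eqref{eq:T}, $DL/K\le T\le C_2L$, where $C_2=(4D+4)/\zeta$ does not depend on $\eps$.

Fix a configuration $\nu$, and write now $f=\nu Q_{0,T}$ and $\hat f=\gamma_T^N$. Let $X=(H(\hat f)/H(f))^{1/\alpha}$, with $H$ from Lemma \ref{lem:H}. By concavity, $\E_\nu[X\mid\mathcal G_0]\le1$. Hence
\begin{equation}\label{eq:defect}
\E H(f)-\E_\nu H(\hat f)\ge\alpha\,\E_\nu[H(f)\phi_\alpha(X)]\ge c\,\E_\nu[H(f);X\le1/2].
\end{equation}
By subadditivity and \eqref{eq:frac}, $\E f(\one)^{\alpha/2}\le Ne^{T\Lambda(\alpha/2)}$. So with probability at least $1-1/N$,
\begin{equation}\label{eq:far}
f(\one)\le N^{4/\alpha}e^{TF(\alpha/2)}\le N^{-5-1/\alpha}e^{\delta T}.
\end{equation}

For $z\in\supp\nu$, let $I_z=z+[-2T,2T]^d$. Apply Proposition \ref{prop:decoy}, translated by $z$, with $h=\one_{I_z}$. By \eqref{eq:shape}, the probability on its right side is $1-o(1)$. So under one of the two planted laws, with probability at least $1/3$,
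\begin{equation}\label{eq:Az1}
f(I_z)\ge\nu(z)e^{\delta T}N^{-1-5\eps}\ge N^{-3}e^{\delta T},\qquad\hat f(I_z)\le N^{-c}f(I_z).
\end{equation}
Paths which end outside $I_z$ cannot meet the corridors. Thus planting does not change the law of $f(I_z^c)$, which obeys the bound \eqref{eq:far}. Using (P1) and Markov's inequality as well, we see that with planted probability at least $1-2/N$,
\begin{equation}\label{eq:Az2}
\max\big(f(I_z^c),\hat f(I_z^c)\big)\le N^{-4-1/\alpha}e^{\delta T}.
\end{equation}

Let $\mathcal A_z$ be the event that \eqref{eq:Az1} and \eqref{eq:Az2} both hold. By \eqref{eq:cost}, $\PP_\nu(\mathcal A_z)\ge e^{-\kappa T}/4$. Since $\hat f$ has at most $N$ atoms, on $\mathcal A_z$ we have
\[
H(\hat f)\le\#I_z\,\hat f(I_z)^\alpha+N\hat f(I_z^c)^\alpha=o(1)f(I_z)^\alpha,\qquad H(f)\ge f(I_z)^\alpha .
\]
So $X\le1/2$ on $\mathcal A_z$. Moreover, $I_z$ then carries more than half of the mass of $f$. Two such boxes must intersect, so at most $(8T+1)^d$ of the events $\mathcal A_z$ occur together. The right side of \eqref{eq:defect} is therefore at least
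\[
cT^{-d}N^{-\alpha-5\eps}e^{(\alpha\delta-\kappa)T}\sum_z\nu(z)^\alpha\ge2N^{-\alpha-(C_2+6)\eps}e^{T\Lambda(\alpha)}H(\nu).
\]
Lemma \ref{lem:H}(ii) gives $\E H(f)\le(1+N^{-2})^Te^{T\Lambda(\alpha)}H(\nu)$. If $(C_2+6)\eps<1$, we conclude that for every configuration $\nu$,
\[
\E_\nu H(\gamma_T^N)\le\big(1-N^{-\alpha-(C_2+6)\eps}\big)e^{T\Lambda(\alpha)}H(\nu).
\]
By homogeneity this bound can be iterated, and $(Z_n^N)^\alpha\le H(\gamma_n^N)$. Proposition \ref{prop:limit} then gives $\alpha\Delta(\alpha)\ge N^{-\alpha-(C_2+6)\eps}/T$. Since $\eps$ is arbitrarily small, the proof is complete.
\end{proof}

\begin{thrm}\label{thm:weak}
In weak disorder, for every $\alpha\in[0,1)$, we have $\Delta(\alpha)\ge N^{-\min(1,p^*-1)-o(1)}$, uniformly in $N_1$.
\end{thrm}

\begin{proof}
Here $F=0$ on $[0,1]$, and $W_k=\nu Q_{0,k}\one$ is a martingale with mean one. By (P1) and Jensen's inequality,
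\[
\E_\nu\log Z_k^N\le-\E\phi_0(W_k),\qquad\E_\nu(Z_k^N)^\alpha\le1-\alpha\,\E\phi_\alpha(W_k).
\]
Iterating, we get $\Delta(\alpha)\ge k^{-1}\inf_\nu\E\phi_\alpha(W_k)$ for every $k$.

For $k=1$, the boundedness of the medium gives $\E\phi_\alpha(W_1)\ge c\sum_x\nu(x)^2\ge c/N$. Next, let $p>p^*\ge\rho$, and apply Lemma \ref{lem:peak} to $\mu=\nu/2$. With $k=O(L)$, we obtain
\begin{equation}\label{eq:W}
\PP\Big(\max_{s\le k}W_s>2\Big)\ge ck^{-d}N^{1-p}.
\end{equation}
Since $\phi_\alpha(W_s)$ is a nonnegative submartingale, $\E\phi_\alpha(W_k)$ is at least $\phi_\alpha(2)$ times this probability. Let $p\downarrow p^*$.
\end{proof}

\subsection{The exponent}

\begin{thrm}\label{thm:main}
Let $d\ge1$. Let the medium be i.i.d., non-constant and bounded away from $0$ and $\infty$, and let $\alpha\in[0,1)$. There is a constant $C$ such that, as $N_2\to\infty$ with $N_1\ge N_2^C$,
\[
\frac{-\log\Delta_{N_1,N_2}(\alpha)}{\log N_2}\longrightarrow
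\begin{cases}\alpha&\text{in strong disorder,}\\\min(1,p^*-1)&\text{in weak disorder.}\end{cases}
\]
For $\alpha=0$ no condition on $N_1$ is needed, and $\Delta_{N_1,N_2}(0)=O(\log\log N_2/\log N_2)$ in both phases.
\end{thrm}

\begin{proof}
Take $C=C_1+1$ in Theorem \ref{thm:upper}, and in weak disorder let $p\uparrow\min(2,p^*)$. The matching bounds are Theorems \ref{thm:strong} and \ref{thm:weak}.
\end{proof}

\section{Example of application}\label{sec:example}

Return to the mobile of Section \ref{sec:model}. Suppose that each space-time point is clear with probability $\pi\in(0,1/(2d))$, and then $\Theta_t(x)=1$. Otherwise $\Theta_t(x)=e^{-\beta}$, where $\beta>0$.

For $d\ge3$ there are two thresholds $0<\beta_2<\beta_c<\infty$. The disorder is weak exactly for $\beta\le\beta_c$. The exponent $p^*$ is nonincreasing in $\beta$, with $p^*(\beta_2)=2$ and $p^*(\beta_c)=1+2/d$ \cite{C,JL1,JL2}. Theorem \ref{thm:main} gives the following values of the exponent \eqref{eq:chi}.
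\begin{center}
\begin{tabular}{lll}
dimension&disorder&$\chi$\\\hline
$d=1,2$&$\beta>0$&$\alpha$\\
$d\ge3$&$0<\beta\le\beta_2$&$1$\\
$d\ge3$&$\beta_2<\beta<\beta_c$&$p^*(\beta)-1$\\
$d\ge3$&$\beta=\beta_c$&$2/d$\\
$d\ge3$&$\beta>\beta_c$&$\alpha$
\end{tabular}
\end{center}
Without island selection, the exponent drops from $2/d$ to $0$ at the critical point. The slow convergence is due to the algorithm. Indeed, the exact recursion for $\gamma_n$ takes $O(n^{d+1})$ operations, and by Proposition \ref{prop:std} the quantity $n^{-1}\log Z_n$ estimates $\lambda$ with an $L^1$ error $O(\sqrt{\log n/n})$.

We close with the consequences for time uniform bounds of the type considered in \cite{IV}. Take any medium satisfying our standing assumption, normalized so that $\E\Theta_0(0)=1$. For a smooth function $\varphi$ on $(0,\infty)$ and a probability $\eta$, put
\[
\overline f_\varphi(\eta)=\E\,\varphi(\eta(\Theta_0)).
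\]
This functional is bounded and invariant under translations. It is also Lipschitz for the Zolotarev seminorm $\sup_x|\eta(x)-\eta'(x)|$. Indeed, its partial derivative at $x$ is $\E\varphi'(\eta(\Theta_0))+O(\eta(x))$, and the first term does not depend on $x$.

\begin{crllr}
\begin{enumerate}
\item[(i)] In strong disorder, with $\varphi=\log$,
\[
\sup_t\big|\E\overline f_\varphi(\eta_t^N)-\E\overline f_\varphi(\eta_t)\big|\ge N^{-o(1)}.
\]
\item[(ii)] In weak disorder, with $\varphi(x)=x\log x$,
\[
\sup_t\big|\E[Z_t^N\overline f_\varphi(\eta_t^N)]-\E[Z_t\overline f_\varphi(\eta_t)]\big|\ge N^{1-p^*-o(1)}.
\]
\end{enumerate}
\end{crllr}

\begin{proof}
In (i), the differences for $t<n$ sum to $\E\log(Z_n^N/Z_n)$, and Theorem \ref{thm:strong} applies.

In (ii), they sum to $\E\varphi(Z_n^N)-\E\varphi(Z_n)$. The second term is bounded because $p^*>1$. The Markov property, (P1) and Jensen's inequality give $\E\varphi(Z^N_{mk})\ge m\inf_\nu\E\varphi(W_k)$. Now apply \eqref{eq:W} to the nonnegative submartingale $\varphi(W_s)-W_s+1$.
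\end{proof}

The difference in (i) is the bias of the island average of $\overline f_\varphi$ when $\alpha=0$. The difference in (ii) is the limit of that bias as $N_1\to\infty$ when $\alpha=1$, that is, for the original algorithm of \cite{IV}. In our example with $\beta=\beta_c$ and $d\ge5$, its supremum over time is at least $N_2^{-2/d-o(1)}$. So the time uniform rate $N_2^{-1/2}$ of \cite{IV} can fail once the mixing conditions are removed, even with bounded potentials and a translation invariant test function.

\end{document}
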